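# EXPLANATORY POWER OF GENERIC LOW-DIMENSIONAL REDUCTIONS: EFFICIENT ESTIMATION WITHOUT SMOOTHNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a bounded response and let $Z=V+AX$ be a vector of $k$ covariates. We assume that $E|X-X'|^{-\alpha}<\infty$ for an independent copy $X'$ of $X$. The dependence among $V$, $X$ and $Y$ is arbitrary, and no regression function or density is assumed to be smooth. If $\alpha>3k$ and $V,X$ are bounded, then for almost every matrix $A$ the nonparametric $R$-squared of $Y$ on $Z$ can be estimated efficiently at the root-$n$ rate. For its weighted version, on a region where the density of $Z$ is bounded away from zero and infinity, $\alpha>3k/2$ suffices. For Gaussian $A$ we find the exponents of the minimax risk averaged over $A$. They improve as $\alpha$ grows, and they show that neither threshold can be lowered in the minimax sense. When $k=1$ and $\alpha>3$, the sampling error of a fitted index can supply the genericity needed in the weighted problem, provided that it converges in total variation to a law with a density.

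*Key words and phrases.* Pearson's correlation ratio, integral regression functionals, dimension reduction, projection theorems, smoothed analysis, minimax rates.

## 1. Introduction

The share of the variance of a response $Y$ that can be predicted from covariates $Z\in R^k$ is Pearson's correlation ratio

$$\eta^2=\frac{\operatorname{Var}(m(Z))}{\operatorname{Var}(Y)},\qquad m(z)=E(Y\mid Z=z).\tag{1.1}$$

Doksum and Samarov (1995) proposed using $\eta^2$ and related functionals to judge reductions of dimension. Their root-$n$ limit theorems require at least as many derivatives as there are covariates. In their Remark 2.2 they suggest that smoothness may be dispensable when the design can be controlled.

For observational data it is not dispensable. Without restrictions, every estimator converges arbitrarily slowly for some distribution [Devroye, Schäfer, Györfi and Walk (2003)]. Over Hölder classes, the root-$n$ rate requires $k/4$ derivatives [Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)].

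Often, however, the covariates under study have been obtained by reducing a richer set of variables. We show that the negative results then describe exceptional reductions. Let

$$Z=V+AX,\tag{1.2}$$

where $X\in R^d$, $V\in R^k$ and $A$ is a $k\times d$ matrix. Three cases are of interest.

- With $V=0$, $Z$ is a linear reduction of $X$, or the output layer of a network whose last hidden layer is $X$.
- With $V=0$ and $X$ unobserved, the covariates are mixtures of latent factors, on which $Y$ depends arbitrarily.
- With $V=\psi(X)$ and $A$ small, $Z$ is a slight modification of a measurable feature map $\psi$, such as the selection of a subset.

In place of smoothness we assume that

$$I_\alpha=E|X-X'|^{-\alpha}<\infty,\tag{1.3}$$

where $X'$ is an independent copy of $X$. This condition does not involve the response, and it bounds the intrinsic dimension of $X$ from *below*. It holds for all $\alpha<d$ if $X$ has a bounded density. It holds for all $\alpha<d_0$ if $X$ has a bounded density on a compact smooth manifold of dimension $d_0$.

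Section 2 treats bounded responses and Lebesgue almost every $A$. If $\alpha>3k$ and $V,X$ are bounded, then $\eta^2$ and other smooth integral functionals of $m$ can be estimated efficiently, with no weight function. On a region where the density of $Z$ is bounded above and below, $\alpha>3k/2$ suffices for the weighted correlation ratio.

In Section 3, $A$ is Gaussian and independent of the data. For $A$ of unit scale, the minimax exponents of the unweighted and weighted problems are

$$\min\Big\{\frac12,\frac{\alpha-k}{\alpha+k}\Big\}\qquad\text{and}\qquad\min\Big\{\frac12,\frac{\alpha-k}{k}\Big\}.$$

Here $k<\alpha<d$, and the weighted lower bound requires a sufficiently large upper bound on the density. We also obtain the exponents for polynomially small $A$. For $k$ mixtures of $d$ unobserved uniform factors, the weighted problem has a transition at $k=2d/3$. Section 4 treats subset importance, nonlinearity and fitted indices. Section 5 contains the proofs.

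The target throughout is the explanatory power of $Z$ for the matrix actually used. Nothing is claimed for a matrix prescribed in advance. In particular, $A=0$ gives back the unrestricted problem.

Root-$n$ estimation above $k/4$ derivatives has been developed by Robins, Li, Tchetgen and van der Vaart (2008), Mukherjee, Newey and Robins (2017), Newey and Robins (2018) and McClean, Balakrishnan, Kennedy and Wasserman (2024). Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) study constant variance under rough designs, with a Hölder regression function. Williamson, Gilbert, Carone and Simon (2021) work instead with assumed rates for the regression estimator. For related measures of dependence see Dette and Han (2026).

The regularizing effect that we use is classical in geometric measure theory. It goes back to Marstrand (1954) and Kaufman (1968). Its Sobolev form is in Peres and Schlag (2000), and generic linear perturbations of nonlinear maps appear in Hunt and Kaloshin (1997). Lemma 5.1 is a version of their argument. Averaging a worst-case criterion over small perturbations is the smoothed analysis of Spielman and Teng (2004).

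In statistics, Hall and Li (1993) showed that regressions between typical projections become nearly linear as $d\to\infty$. Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020) obtained parametric rates for entropy after adding independent Gaussian noise. In (1.2) no independent noise is needed, since $V$ and $Y$ may both be functions of $X$. To our knowledge, the efficiency theorems for almost every reduction, their thresholds and the minimax exponents are new.

## 2. Estimation of explanatory power for almost every reduction

We observe i.i.d. copies $(Z_i,Y_i)$, $i\le n$, of $(Z,Y)$. The dependence of $Z$ and $m$ on $A$ is usually suppressed, and $m_i=m(Z_i)$. The following conditions will be used.

*Condition 1.* Every coordinate of $Y$ lies in $[-1,1]$.

*Condition 2.* $I_\alpha<\infty$.

*Condition 3.* $V$ and $X$ are bounded.

First allow $Y\in R^q$ and consider

$$S=E\phi(Z,m(Z)).$$

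Here $\phi(z,t)$ is measurable in $z$ and twice continuously differentiable in $t\in[-1,1]^q$. It is bounded, together with its first two derivatives in $t$, on the range of $Z$. Put

$$D(z,y,t)=\phi(z,t)+\nabla_t\phi(z,t)\cdot(y-t).$$

In the nonparametric model, the efficient influence function of $S$ is $D(Z,Y,m(Z))-S$.

Where the density of $Z$ is small, $m$ can be rough even for generic $A$. We therefore fit it by piecewise rational functions. Fix an integer $r\ge1$ and a grid of cubes of side $h$. Call a cube a *cell* if it meets $[-\log n,\log n]^k$.

Let $\mathcal R$ be the following class of functions. They vanish outside the cells. On each cell they equal $p_1/p_2$, truncated to $[-1,1]$, where $p_2>0$, and they equal zero where $p_2\le0$. Here $p_1,p_2$ are polynomials of degree less than $r$, with rational coefficients that depend on the cell.

Split the sample into two halves. On each half, and for each coordinate of $Y$, minimize the mean squared residual over $\mathcal R$ to within $1/n$. Let $\hat m_i$ be the value at $Z_i$ of the fit from the half that does not contain $i$. Define

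$$\hat S=n^{-1}\sum D(Z_i,Y_i,\hat m_i).\tag{2.1}$$

**THEOREM 2.1.** *Assume Conditions 1–3 with $\alpha>3k$. Take $r=k+1$ and $h=n^{-1/(2k)}(\log n)^3$. There is a Lebesgue null set of matrices, depending only on the law of $(V,X,Y)$, such that for all $A$ outside it and all $\phi$ as above,*

$$\hat S=n^{-1}\sum D(Z_i,Y_i,m_i)+o_p(n^{-1/2}).\tag{2.2}$$

From now on $Y$ is real. Let $w$ be measurable, with $0\le w\le1$, and write $w_i=w(Z_i)$ and

$$T_w=E[w(Z)m^2(Z)].$$

We write $T$ when $w\equiv1$, and $\hat T$ for (2.1) with $\phi(z,t)=t^2$.

In the *weighted problem*, $w$ vanishes outside a closed cube $U$ contained in a bounded open cube $U'$. Given $0<b<B<\infty$, call $A$ *regular* if $Z$ has a density $f$ with

$$b\le f\le B\quad\text{a.e. on }U'.\tag{2.3}$$

For example, let $V=0$ and let $X$ have a bounded density with bounded support, bounded below on an open set $O$. Then (2.3) holds for some $b,B$ whenever $A$ has rank $k$ and $A(O)$ contains the closure of $U'$.

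Divide $U$ into $\lceil(n/\log^2n)^{1/k}\rceil^k$ equal cubes. Using the observations in $U$, regress $Y$ on piecewise polynomials of degree less than $r$. Let $H$ be the hat matrix, $R=I-H$, and let $\hat\varepsilon_i$ be the residuals. If $\max H_{ii}\le1/4$, the equations

$$\sum_jR_{ij}^2c_j=w_i$$

have a unique solution, and we set

$$\hat T_w=n^{-1}\sum_{i:Z_i\in U}(w_iY_i^2-c_i\hat\varepsilon_i^2).\tag{2.4}$$

Otherwise we set $\hat T_w=0$. This weighting of squared residuals is due to Hartley, Rao and Kiefer (1969) and Rao (1970).

**THEOREM 2.2.** *Assume Conditions 1 and 2 with $\alpha>3k/2$, and take $r=\lfloor k/4\rfloor+1$. For Lebesgue almost every regular $A$,*

$$\hat T_w=n^{-1}\sum w_i(2Y_im_i-m_i^2)+o_p(n^{-1/2}).\tag{2.5}$$

Put $\mu_w=E[w(Z)Y]/Ew(Z)$ and $\sigma_w^2=E[w(Z)(Y-\mu_w)^2]$. The weighted correlation ratio and its estimator are

$$\eta_w^2=1-\frac{E[w(Z)(Y-m(Z))^2]}{\sigma_w^2},\qquad
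\hat\eta_w^2=1-\frac{\sum w_iY_i^2-n\hat T_w}{\sum w_i(Y_i-\bar Y_w)^2},$$

where $\bar Y_w$ is the weighted sample mean.

**COROLLARY 2.1.** *Suppose that $\sigma_w^2>0$. Under Theorem 2.1 with $w\equiv1$, or under Theorem 2.2, and for the matrices covered by the theorem,*

$$n^{1/2}(\hat\eta_w^2-\eta_w^2)=n^{-1/2}\sum\frac{w_i\{(1-\eta_w^2)(Y_i-\mu_w)^2-(Y_i-m_i)^2\}}{\sigma_w^2}+o_p(1).$$

PROOF. After division by $n$, the numerator of $1-\hat\eta_w^2$ is $n^{-1}\sum w_i(Y_i-m_i)^2+o_p(n^{-1/2})$. The denominator is $n^{-1}\sum w_i(Y_i-\mu_w)^2+O_p(n^{-1})$. Apply the delta method. □

REMARK 2.1. This is the expansion in Proposition 2.2 of Doksum and Samarov (1995), with their differentiability conditions removed. The estimators in Theorems 2.1 and 2.2 use neither $X$, $A$, $d$ nor $\alpha$. Their smoothing parameters depend only on $n$ and $k$.

REMARK 2.2. If $X$ has a bounded density, the two thresholds become $k<d/3$ and $k<2d/3$. The response may then be, for instance, the indicator that $X$ lies in an arbitrary Borel set.

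REMARK 2.3. Theorem 2.1 covers the expected conditional covariance of two responses, through $\phi=t_1t_2$. It also covers the calibration error $E(m(Z)-Z)^2$ of a real score. For a prescribed score, calibration cannot be tested with uniform power without further assumptions [Lee, Huang, Hassani and Dobriban (2023)].

## 3. Minimax rates and sharpness of the thresholds

Let $\mathcal P(\alpha,M)$ be the set of laws of $(V,X,Y)$ with $|V|,|X|,|Y|\le1$ and $I_\alpha\le M$. Let

$$A=\delta G,\qquad\delta=n^{-\beta},\qquad\beta\ge0,$$

where $G$ has i.i.d. standard normal entries and is independent of the sample. Define

$$\mathfrak R_n=\inf_{\tilde T}\sup_{\mathcal P(\alpha,M)}E|\tilde T-T|,\qquad
\mathfrak R_n^w=\inf_{\tilde T}\sup_{\mathcal P(\alpha,M)}E\big[|\tilde T-T_w|\,1\{A\text{ regular}\}\big].$$

The expectations are over both $G$ and the sample. The estimator $\tilde T$ may use $G$ and all of $(V_i,X_i,Y_i)$.

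For the weighted lower bounds we take

$$u=\frac1{8\sqrt k},\qquad U=[-u,u]^k,\qquad U'=(-2u,2u)^k,\qquad w=1_U.\tag{3.1}$$

**THEOREM 3.1.** *Suppose that $\xi=\alpha/k-1-\alpha\beta>0$.*

(i) *For all large $n$, with constants that do not depend on $d$,*

$$\mathfrak R_n\le C\{n^{-1/2}+n^{-\xi k/(\alpha+k)}(\log n)^{k+1}\},$$

$$\mathfrak R_n^w\le C\{n^{-1/2}+n^{-\xi}(\log n)^{2\alpha/k}\}.$$

*These bounds are attained by (2.1) and (2.4) with $r\ge(\alpha-k)/2$. In (2.1) one takes $h^{(\alpha+k)/2}=\delta^{\alpha/2}/n$.*

(ii) *Let $d>\alpha$ and $M\ge M_0(\alpha,d)$. For each $\epsilon>0$ there is $c>0$ such that, for all large $n$,*

$$\mathfrak R_n\ge c\{n^{-1/2}+n^{-\xi k/(\alpha+k)-\epsilon}\}.$$

*Under (3.1), if $b\le b_0(k)$ and $B\ge B_0(\epsilon,\alpha,\beta,k,d)$, then also*

$$\mathfrak R_n^w\ge c\{n^{-1/2}+n^{-\xi-\epsilon}\}.$$

With $\beta=0$, part (ii) rules out the root-$n$ rate for $k<\alpha<3k$ in the unweighted problem. It does so for $k<\alpha<3k/2$ in the weighted problem.

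The distributions used to prove (ii) are highly clustered. When the factors are latent, the second threshold is already sharp for a uniform distribution.

**THEOREM 3.2.** *Let $V=0$ and $A=G$, and let $X$ be uniform on $[-1/2,1/2]^d$, $d>k$. Define the two risks with the supremum taken over all conditional laws of $Y\in[-1,1]$ given $X$, and with estimators that use only $G$ and $(Z_i,Y_i)$. In the weighted case assume (3.1), with $b$ small and $B$ large enough. Then, for all large $n$, both risks are at least*

$$c\,n^{-2(d-k)/(2d-k)}.$$

The exponent is less than $1/2$ exactly when $k>2d/3$.

REMARK 3.1. Part (i) of Theorem 3.1 shows how small a perturbation suffices. For $k=1$, the weighted risk is $O(n^{-1/2})$ whenever $\beta<1-3/(2\alpha)$. For large $\alpha$, the entries of $A$ need only be slightly larger than $1/n$.

REMARK 3.2. We do not determine the exact risk at the two thresholds. Nor do we determine the best thresholds for the narrower model in which $X$ is observed and has a bounded density.

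## 4. Subset importance, nonlinearity and fitted indices

**4.1. Subsets and nonlinearity.** Let $m_*$ be either $E(Y\mid Z_J)$, for a nonempty subset $J$ of coordinates, or the best affine predictor of $Y$ from $Z$. Put

$$\tau^2=E(Y-m)^2,\qquad\tau_*^2=E(Y-m_*)^2,\qquad\gamma=1-\tau^2/\tau_*^2.$$

These are the indices $\gamma_J$ and $\gamma_L$ of Doksum and Samarov (1995). Estimate the nonparametric residual variances by $n^{-1}\sum Y_i^2-\hat T$, and the linear one by least squares.

**PROPOSITION 4.1.** *Under the assumptions of Theorem 2.1, for almost every $A$ and every such $m_*$ with $\tau_*^2>0$,*

$$n^{1/2}(\hat\gamma-\gamma)=n^{-1/2}\sum\frac{(1-\gamma)(Y_i-m_{*i})^2-(Y_i-m_i)^2}{\tau_*^2}+o_p(1).$$

PROOF. Each $Z_J$ has the form (1.2), with the corresponding rows of $A$. By Fubini's theorem, (2.2) holds for all $J$ at once outside a null set. The residual mean square of the linear fit is $n^{-1}\sum(Y_i-m_{*i})^2+O_p(n^{-1})$. Apply the delta method. □

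**4.2. Fitted indices.** An index fitted on a training sample already carries a random perturbation, typically of size $n^{-1/2}$. This can be enough.

**THEOREM 4.1.** *Let $k=1$, and assume Conditions 1 and 2 with $\alpha>3$. Let $A=\hat\theta_n^T$ be independent of the sample. Suppose that $n^{1/2}(\hat\theta_n-\theta)$ converges in total variation to a law with a Lebesgue density on $R^d$. Suppose also that $A$ is regular with probability tending to one, for fixed $U',b,B$. Then (2.5) holds with $r=2$, where $m$ is the regression function for the realized index.*

No value of $\theta$ is excluded here. In particular, the regression of $Y$ on the limiting index may be arbitrarily rough.

By Prokhorov's local limit theorem, the convergence assumption holds for a mean of i.i.d. square-integrable vectors whose law has an absolutely continuous component. An example is $n^{-1}\sum Y_iX_i$ on a training sample, when $Y\in\{0,1\}$ is nondegenerate and $X$ is bounded and has a density. The assumption also holds for any estimator with a root-$n$ limit law, after an independent $N(0,cI/n)$ vector is added to it.

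**4.3. Comparing reductions.** Let $V=0$, let the law belong to $\mathcal P(\alpha,M)$ with $\alpha>3k$, and let $\hat T$ be tuned as in Theorem 3.1(i) with $\beta=0$. Let $\kappa$ be a bounded, compactly supported probability density on matrices. The Gaussian density is bounded below on compact sets. Hence, for every compact set $\mathcal K$ of matrices,

$$E\sup_{A\in\mathcal K}\Big|\int(\hat T-T)(A+A')\,\kappa(A')\,dA'\Big|\le Cn^{-1/2}.$$

Thus the locally averaged explanatory power can be maximized over $\mathcal K$ with root-$n$ accuracy.

## 5. Proofs

Constants $c,C$ may change from line to line, and $n$ is taken large. Write

$$s=(\alpha-k)/2.$$

Let $H^s$ be the $L_2$ Sobolev space on $R^k$, with squared norm $\int(1+|\omega|^2)^s|\hat v(\omega)|^2d\omega$. If $Z$ has a density $f$, put $g=mf$ and

$$K(A)^2=\|f\|_{H^s}^2+\|g\|_{H^s}^2.$$

Otherwise put $K(A)=\infty$. For vector responses the arguments are applied to each coordinate. Condition 2 remains true when $\alpha>0$ is decreased.

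**LEMMA 5.1.** *Under Conditions 1 and 2 with $\alpha>k$, for every $\delta>0$,*

$$E\,K(\delta G)^2\le C(\alpha,k)(1+\delta^{-\alpha}I_\alpha).$$

*In particular, $K(A)<\infty$ for almost every $A$.*

PROOF. Let $\nu$ be the signed measure $\nu(dz)=E[Y1\{Z\in dz\}]$. With primes denoting an independent copy,

$$|\hat\nu(\omega)|^2=E\big[YY'e^{i\omega\cdot(V-V')}e^{i\delta\omega^TG(X-X')}\,\big|\,G\big].$$

Integrate over $G$ first, and then take absolute values. This gives

$$E|\hat\nu(\omega)|^2\le E\exp\{-\delta^2|\omega|^2|X-X'|^2/2\}.$$

By Tonelli's theorem and a change of scale in $\omega$,

$$E\int|\omega|^{\alpha-k}|\hat\nu(\omega)|^2d\omega\le C\delta^{-\alpha}I_\alpha.$$

On $|\omega|\le1$ we have $|\hat\nu|\le1$, so the same bound, plus a constant, holds with the weight $(1+|\omega|^2)^s$.

The calculation also applies with $Y$ replaced by 1. Thus the law of $Z$ almost surely has a square-integrable Fourier transform, and hence a density. This proves the inequality. The last assertion follows because Gaussian and Lebesgue measure have the same null sets. □

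**LEMMA 5.2.** *Let $0<s\le r$ and $v\in H^s$. On any grid of side $h\le1$ there is a piecewise polynomial $p$ of degree less than $r$ with $\|v-p\|_2\le Ch^s\|v\|_{H^s}$.*

PROOF. Let $v_0$ be the part of $v$ with frequencies $|\omega|\le1/h$. Then

$$\|v-v_0\|_2\le Ch^s\|v\|_{H^s},\qquad\|\nabla^rv_0\|_2\le Ch^{s-r}\|v\|_{H^s}.$$

By Poincaré's inequality of order $r$, on each cube $v_0$ is within $L_2$ distance $Ch^r\|\nabla^rv_0\|_{L_2(\text{cube})}$ of a polynomial of degree less than $r$. Sum the squares over the cubes. □

**PROOF OF THEOREM 2.1.** Fix $A$ with $K(A)<\infty$. For the moment allow any $h\le1$ and any $r\ge s$.

*Approximation.* Let $\varrho\in\mathcal R$ be built from $p_1,p_2$, and put $e=|p_1-g|+|p_2-f|$. Consider a point of a cell at which $f>0$. If $p_2\ge f/2$, then

$$|\varrho-m|\le\frac{|p_1-mp_2|}{p_2}\le\frac{2e}{f}.$$

If $p_2<f/2$, then $e>f/2$, so $|\varrho-m|\le2\le4e/f$. Since $|\varrho-m|\le2$, in both cases

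$$(\varrho-m)^2f\le8e.\tag{5.1}$$

This bound uses no lower bound on $f$.

The cells have total volume at most $C(\log n)^k$. By Lemma 5.2 and the Cauchy–Schwarz inequality, $p_1,p_2$ can be chosen so that the integral of $e$ over the cells is at most $C(\log n)^{k/2}h^sK(A)$. Their coefficients can be made rational at arbitrarily small cost.

*Estimation.* We use the standard bound for least squares [Györfi, Kohler, Krzyżak and Walk (2002), Theorems 11.4 and 11.5]. Suppose that $|Y|\le1$, and that a countable class of $[-1,1]$-valued functions has subgraphs of VC dimension at most $v\ge1$. Then a fit that minimizes the mean squared residual to within $1/n$ satisfies

$$E\|\hat m-m\|_{L_2(f)}^2\le2\inf_\varrho\|\varrho-m\|_{L_2(f)}^2+Cv\log n/n.$$

On one cell, the subgraph of $\varrho$ is a fixed Boolean combination of $\{p_2(z)>0\}$, $\{p_1(z)-tp_2(z)\ge0\}$ and fixed sets. The first two sets are defined by functions in linear spaces of bounded dimension, so the VC dimension on one cell is bounded. It is subadditive over disjoint cells. Hence $v\le C(\log n/h)^k$.

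By (5.1), the risk of either half-sample fit is therefore at most

$$\rho_n(A)=C\Big\{\frac{(\log n)^{k+1}}{nh^k}+(\log n)^{k/2}h^sK(A)+P(|Z|_\infty>\log n)\Big\}.\tag{5.2}$$

*Expansion.* Condition on the training half. The variables $D(Z_i,Y_i,\hat m_i)-D(Z_i,Y_i,m_i)$ in the other half are then i.i.d., with mean

$$E\{\phi(Z,\hat m)+\nabla_t\phi(Z,\hat m)\cdot(m-\hat m)-\phi(Z,m)\}.$$

By Taylor's theorem this is at most $C\|\hat m-m\|_{L_2(f)}^2$ in absolute value. Their variance obeys the same bound, because $D$ is Lipschitz in $t$. The remainder in (2.2) thus has expected absolute value at most

$$C\{\rho_n(A)+(\rho_n(A)/n)^{1/2}\}.\tag{5.3}$$

Now decrease $\alpha$, if necessary, so that $k<s\le k+1$, and use the stated $h$. The first term of (5.2) is $O(n^{-1/2}(\log n)^{1-2k})$. The second is $n^{-s/(2k)}$ times a power of $\log n$. The third is eventually zero by Condition 3. So $\rho_n(A)=o(n^{-1/2})$, and Lemma 5.1 completes the proof. □

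**PROOF OF THEOREM 2.2.** Fix a regular $A$ with $K(A)<\infty$, and allow any $r\ge s$. Let $h$ be the side of the cubes, so that $nh^k\asymp\log^2n$.

*Approximation.* We use the following composition inequality [Tao (2006), Lemma A.9]. If $\Phi$ is smooth, $\Phi(0)=0$ and $v\in H^s\cap L_\infty$ is vector-valued, then

$$\|\Phi(v)\|_{H^s}\le C\|v\|_{H^s},$$

where $C$ depends only on $\Phi,s,k$ and a bound on $\|v\|_\infty$.

Take $v=(\chi f,\chi g)$, where $\chi$ is smooth, equals 1 on $U$ and has compact support in $U'$. By (2.3), $v$ is bounded. Take a smooth $\Phi$ with $\Phi(0)=0$ and $\Phi(x,y)=y/x$ for $x\ge b$. Then $\Phi(v)=m$ on $U$. By Lemma 5.2 and $f\le B$, some piecewise polynomial $p$ satisfies

$$\int_U(m-p)^2f\le C\Delta,\qquad\Delta=h^{2s}K(A)^2.$$

Let $\mathbf m$ and $\boldsymbol\varepsilon$ be the vectors of $m_i$ and $\varepsilon_i=Y_i-m_i$ for $Z_i\in U$. The projection $R$ annihilates the values of $p$, so

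$$E|R\mathbf m|^2\le Cn\Delta.\tag{5.4}$$

*Leverages.* On a given cube, choose a polynomial basis that is orthonormal for the uniform distribution. The vector of basis functions is bounded by a constant depending on $r$ and $k$. Its unnormalized sample Gram matrix has expectation at least $bnh^kI$.

By the matrix Chernoff inequality [Tropp (2012)], the smallest eigenvalue of this matrix is at least $bnh^k/2$, except with probability $Ce^{-cnh^k}$. A union bound over the cubes gives $\max H_{ii}\le C/\log^2n\le1/4$, except with probability $O(1/n)$.

Suppose that $\max H_{ii}\le1/4$. Since $\sum_jH_{ij}^2=H_{ii}$, the absolute row sums of $(R_{ij}^2)-I$ are at most $3H_{ii}\le3/4$. Therefore the $c_i$ exist, are unique and satisfy $|c_i|\le4$.

*Expansion.* Put $C_0=\operatorname{diag}(c_i)$ and $W=RC_0R$. By construction $W_{ii}=w_i$, so

$$\sum c_i\hat\varepsilon_i^2=\sum w_i\varepsilon_i^2+\sum_{i\ne j}W_{ij}\varepsilon_i\varepsilon_j+2\mathbf m^TW\boldsymbol\varepsilon+\mathbf m^TW\mathbf m.\tag{5.5}$$

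Since $W-C_0=-HC_0-RC_0H$,

$$\sum_{i\ne j}W_{ij}^2\le64\operatorname{rank}H\le Cn/\log^2n.$$

Given the $Z_i$, the $\varepsilon_i$ are independent and centered, with variances at most 1. The second term on the right of (5.5) therefore has conditional second moment at most $Cn/\log^2n$. The third has conditional second moment at most $64|R\mathbf m|^2$. The fourth is at most $4|R\mathbf m|^2$ in absolute value.

Also, $Y_i^2-\varepsilon_i^2=2Y_im_i-m_i^2$, and the remainder in (2.5) is bounded when $\max H_{ii}>1/4$. By (5.4), its expected absolute value is at most

$$C\Big\{\frac1{n^{1/2}\log n}+\Delta+(\Delta/n)^{1/2}\Big\}.\tag{5.6}$$

The constant is uniform over regular $A$.

Finally, decrease $\alpha$ so that $k/4<s\le r$. Then $\Delta=o(n^{-1/2})$, and Lemma 5.1 completes the proof. □

**PROOF OF THEOREM 3.1(i).** The leading terms in (2.2) and (2.5) are unbiased and have variance $O(1/n)$. It remains to average (5.3) and (5.6) over $G$.

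Given $X$, the vector $GX$ is $N(0,|X|^2I_k)$. The last term in (5.2) therefore has mean $O(1/n)$, whatever $d$ is. Lemma 5.1 gives $EK(A)^2\le C\delta^{-\alpha}$. For the stated $h$,

$$\frac1{nh^k}=\delta^{-\alpha/2}h^s=n^{-\xi k/(\alpha+k)}.$$

In the weighted problem,

$$E\Delta\le C\delta^{-\alpha}(\log^2n/n)^{(\alpha-k)/k}\le Cn^{-\xi}(\log n)^{2\alpha/k}.$$

The inequality $(x/n)^{1/2}\le x+1/n$ now gives both bounds. □

**PROOF OF THEOREM 3.1(ii).** We construct two priors that do not depend on $G$. The method is moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). Han, Jiao, Weissman and Wu (2020) obtain an exponent of the same form $s/(s+k)$ for the entropy of a smooth density that may vanish.

Let $\mathcal A$ be the event that all $k$ singular values of $G$ lie in $[u/4,u/2]$. It has positive probability. All estimates below are uniform in $G\in\mathcal A$.

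*Step 1: the background.* Under $P_0$, let $V,X,Y$ be independent, with $X$ uniform on the unit ball and $Y$ a symmetric sign.

- In the weighted problem, let $V$ be uniform on the unit ball of $R^k$. The density of $Z$ is then a positive constant on $U'$.
- In the unweighted problem, let $V$ be a fixed unit vector. Then $Z\notin U$.

Take $M_0=I_\alpha(P_0)+1$, which is finite because $d>\alpha$.

Change the mean of $Y$ to $1/2$ or to $1/2+n^{-1/2}$. The two sample laws have bounded Kullback–Leibler divergence, and their functionals differ by at least $cn^{-1/2}$. This gives the term $n^{-1/2}$.

*Step 2: the parameters.* It suffices to prove the other term with a fixed multiple of $\epsilon$ in place of $\epsilon$, for $0<\epsilon<1$. Put

$$\lambda=n^{-\epsilon},\qquad L=\lceil2/\epsilon\rceil,\qquad a=2^{-L-1}.$$

For a radius $h$ to be chosen, put

$$t=\delta h,\qquad N=n^2h^\alpha,\qquad Q=Na\lambda.$$

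In the weighted problem determine $h$ by $t^k=c_1a\lambda/n$, where $c_1$ is a small constant. In the unweighted problem determine it by $Nt^k=\lambda$. Substitution gives, respectively,

$$Q/n\asymp n^{-\xi}\lambda^{1+\alpha/k},\qquad Q/n\asymp n^{-\xi k/(\alpha+k)}\lambda^{1+\alpha/(\alpha+k)}.\tag{5.7}$$

We shall show that the risk is at least $cQ/n$. By Step 1 we may suppose that $Q\ge n^{1/2}$, so that $N\to\infty$. In both problems $Q=o(n)$, $h\to0$ and $N\le n^2$. Moreover, $Nt^k$ tends to zero at a polynomial rate.

*Step 3: the priors.* A *cluster* has three independent attributes:

- a vector $v$, uniform on $[-u/2,u/2]^k$;
- a point $x$, uniform on the ball of radius $1/2$ in $R^d$;
- a symmetric sign $\sigma$.

Its distribution has $V=v$, $Y=\sigma$ and $X$ uniform on the ball of radius $h$ about $x$. Let $\bar P$ be this distribution averaged over the attributes.

For $0\le j\le L$ put

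$$\lambda_j=(a+j)\lambda,\qquad N_j=N\binom Lj\frac{a^2e^{\lambda_j}}{(a+j)^2}.$$

Under $H_1$, for each even $j$, draw a Poisson$(N_j)$ number of independent clusters and give each of them mass $\lambda_j$. Under $H_0$, do this for each odd $j$, and also add the measure $Q_0\bar P$, where

$$Q_0=Na^2\lambda\sum_{j=0}^L\frac{(-1)^j\binom Lj}{a+j}=Na^2\lambda\int_0^1y^{a-1}(1-y)^Ldy\in(0,Q].$$

Let $\Lambda'$ be the resulting random measure. Put

$$\Lambda=2nP_0+\Lambda',\qquad P=\Lambda/|\Lambda|,$$

where $|\Lambda|$ is the total mass. We have $\sum N_j\le CN$ and $E|\Lambda'|\le CQ$. Hence $|\Lambda|=2n(1+o_p(1))$.

*Step 4: the hypotheses are indistinguishable.* Given $\Lambda$, observe a Poisson process with intensity $\Lambda$. With probability tending to one it has at least $n$ points. Its points, taken in random order, then supply an i.i.d. sample of size $n$ from $P$. It is therefore enough to compare the marginal laws of the process.

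By the marking theorem, the numbers of clusters that produce exactly $\ell$ points, $\ell\ge1$, are independent Poisson variables. Their means are

$$\sum_jN_je^{-\lambda_j}\frac{\lambda_j^\ell}{\ell!}=\frac{Na^2\lambda^\ell}{\ell!}\sum_j\binom Lj(a+j)^{\ell-2},$$

where the sum is over even $j$ under $H_1$ and odd $j$ under $H_0$. Given $\ell$, the law of the group of points does not depend on $j$. There are three cases.

- For $2\le\ell\le L+1$ the two means agree, because an $L$th difference annihilates polynomials of degree less than $L$.
- For $\ell=1$ they differ by $Q_0$. A single point has law $\bar P$, so the measure added under $H_0$ removes this difference.
- The expected number of larger groups is at most $CN\lambda^{L+2}$, which tends to zero.

The total variation distance between the two marginal laws thus tends to zero.

*Step 5: membership in the model.* Write $I(\cdot)$ for the double integral of $|x-x'|^{-\alpha}$ against the $X$-marginal of a measure. The $X$-marginals of $P_0$ and $\bar P$ have bounded densities, and $\alpha<d$. A cluster of mass $\lambda_j$ has $I\le C\lambda_j^2h^{-\alpha}$. By the second moment formula for a Poisson process,

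$$E\{I(\Lambda)-4n^2I(P_0)\}\le C(nQ+Q^2+N\lambda^2h^{-\alpha})=o(n^2).$$

The quantity in braces is nonnegative, and $|\Lambda|\ge2n$. So $P\in\mathcal P(\alpha,M)$ with probability tending to one.

For a cluster, $Z$ lies in the ball of radius $t$ about $\zeta=v+\delta Gx$, and it has density at most $Ct^{-k}$. This ball lies in $U$. The centers $\zeta$ are independent and have a bounded density.

The expected number of $(\ell+1)$-tuples of clusters whose balls have a common point is at most $C_\ell N(Nt^k)^\ell$. This tends to zero for some fixed $\ell$. In the weighted problem, each cluster contributes at most

$$C\lambda_Lt^{-k}/n\le C(L+1)/(c_1a)$$

to the density of $Z$, and $Q_0\bar P$ contributes $o(1)$. The background supplies the lower bound in (2.3). Hence $A$ is regular with probability tending to one, for suitable $b_0$ and $B_0$.

*Step 6: separation.* In this step $T_w$ stands for $T$ in the unweighted problem.

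Under $P_0$ and under $\bar P$, the response is a symmetric sign independent of $(V,X)$. Therefore $T_w\le E|m(Z)|$ is at most the fraction of the mass that lies in clusters. Under $H_0$ the mass in clusters is

$$(1+o_p(1))\sum_{j\text{ odd}}N_j\lambda_j\le(1+o_p(1))\,2^{L-1}aQ.$$

Thus, under $H_0$,

$$T_w\le\Big(\frac14+o_p(1)\Big)\frac Q{2n}.\tag{5.8}$$

Under $H_1$, call a cluster *isolated* if its ball meets no other cluster's ball. A cluster fails to be isolated with probability $O(Nt^k)$. The number $N_*$ of isolated clusters with $j=0$ is therefore $N(1+o_p(1))$.

Let $\varphi$ equal the sign of the cluster on each of these $N_*$ balls, and zero elsewhere. The background $2nP_0$ gives each ball mass zero in the unweighted problem. In the weighted problem it gives mass at most $Cnt^k\le\lambda_0/4$, if $c_1$ is small. Since $m^2\ge2m\varphi-\varphi^2$ and $w=1$ on the balls,

$$T_w\ge2E[Y\varphi(Z)]-E\varphi^2(Z)\ge\frac{N_*(2\lambda_0-\frac54\lambda_0)}{|\Lambda|}=\Big(\frac34+o_p(1)\Big)\frac Q{2n}.\tag{5.9}$$

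Give the two hypotheses equal probability. By Step 4, (5.8) and (5.9), every estimator errs by at least $Q/(10n)$ with probability at least $1/2-o(1)$. By Step 5, this remains true after restriction to $P\in\mathcal P(\alpha,M)$ and, in the weighted problem, to regular $A$.

The priors do not depend on $G$. Integrating over $G\in\mathcal A$ therefore bounds the minimax risk below by $cQ/n$. Now use (5.7). □

**PROOF OF THEOREM 3.2.** Restrict $G$ to the event, of positive probability, that its singular values lie in $[1,2]$. On this event $f$ and its support are uniformly bounded, and $f$ is uniformly bounded below on $U'$. Let $w$ be either $1$ or $1_U$.

Divide the cube of $X$ into $h^{-d}$ cubes of side $h$. Under the null hypothesis let $Y$ be a symmetric sign independent of $X$, so that $T_w=0$. Under the alternative let $Y=\sigma_j$ on cube $j$, where the $\sigma_j$ are independent symmetric signs.

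Let $f_j$ be the subdensity of $Z$ arising from cube $j$. It has mass $h^d$, is at most $Ch^{d-k}$, and has support of diameter at most $Ch$. Also $\sum f_j=f$ and $m=\sum\sigma_jf_j/f$. Define

$$\Gamma_{jl}=\int\frac{f_jf_l}f,\qquad\Gamma_{jl}^w=\int\frac{wf_jf_l}f,$$

so that $T_w=\sigma^T\Gamma^w\sigma$.

A fixed fraction of the cubes are mapped into $U$. For each of them the Cauchy–Schwarz inequality gives $\Gamma_{jj}^w\ge ch^{2d-k}$. Hence

$$\operatorname{tr}\Gamma^w\ge ch^{d-k}.$$

Next put $F(z,z')=\sum_jf_j(z)f_j(z')$. This is at most $Ch^{d-k}\min\{f(z),f(z')\}$, and it vanishes unless $|z-z'|\le Ch$. In the Frobenius norm, therefore,

$$\|\Gamma^w\|_F^2\le\|\Gamma\|_F^2=\iint\frac{F(z,z')^2}{f(z)f(z')}\,dz\,dz'\le Ch^{2d-k}.$$

The prior mean of $T_w$ is $\operatorname{tr}\Gamma^w$, and its variance is at most $2\|\Gamma^w\|_F^2$. So $T_w\ge ch^{d-k}$ with prior probability $1-O(h^k)$.

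Choose $h\asymp n^{-2/(2d-k)}$, with $1/h$ an integer, so that $n\|\Gamma\|_F\le1/4$ throughout the event. Let $\sigma'$ be an independent copy of $\sigma$. The likelihood ratio of the mixture to the null, for the observations $(Z_i,Y_i)$, has second moment

$$E(1+\sigma^T\Gamma\sigma')^n\le Ee^{n\sigma^T\Gamma\sigma'}\le\det(I-n^2\Gamma^2)^{-1/2}\le e^{1/16}.$$

The middle inequality follows on replacing each sign vector in turn by a standard normal vector, using $\cosh x\le e^{x^2/2}$. The total variation distance is thus less than $1/4$.

The Bayes risk is consequently at least $ch^{d-k}$ for every $G$ in the event. The prior does not depend on $G$, and integration over the event proves the theorem. □

**PROOF OF THEOREM 4.1.** Decrease $\alpha$ so that $3<\alpha\le5$. Then $s\le2$.

For $x\in R^d$, let $e_n(x)$ be $n^{1/2}$ times the expected absolute remainder in (2.5) at $A=(\theta+n^{-1/2}x)^T$. Set $e_n(x)=0$ if this $A$ is not regular. Apply Lemma 5.1 with $V+\theta^TX$ in place of $V$ and with $\delta=n^{-1/2}$. For standard normal $x$, the quantity $\Delta$ in (5.6) satisfies

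$$E\Delta\le Cn^{\alpha/2}(\log^2n/n)^{\alpha-1}=o(n^{-1/2}).$$

By (5.6), $e_n\to0$ in Gaussian probability. It then tends to zero in probability under every law with a Lebesgue density. Convergence in total variation gives

$$e_n\big(n^{1/2}(\hat\theta_n-\theta)\big)\to0\quad\text{in probability}.$$

Since $\hat\theta_n$ is independent of the sample and $A$ is regular with probability tending to one, the conditional Markov inequality yields (2.5). □
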